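\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\n}[1]{\left\Vert #1\right\Vert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{Momentum with a Randomly Timed Learning Rate Drop:\\
Sharper Non-Convex Rates via Averaged Moreau Envelopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On an $L$-smooth non-convex problem with initial gap $\Delta$ and noise
variance $\sigma^2$, the classical bound on the squared gradient norm after $T$
stochastic gradient descent (SGD) steps is asymptotically
$\sqrt2\,\sigma\sqrt{L\Delta/T}$. The primal averaging analysis of SGD with
momentum (SGD+M) has constant $2$. We show that SGD+M attains the constant
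$1.276$, for any fixed momentum, if its learning rate is dropped once at a
random time. When the curvature is at least $-\rho$, the leading term is also at
most $2.77\,\sigma\sqrt{\rho\Delta/T}$, regardless of $L$. The proof uses a
Lyapunov function built from a mixture of Moreau envelopes. We also prove that
no deterministic SGD schedule has a constant below $\sqrt2$, and give similar
lower bounds with momentum.
\end{abstract}

\section{Introduction}

Momentum entered optimization with the heavy ball method of \citet{polyak}. Its
stochastic version, SGD+M, is a default choice for training neural networks,
where it is usually run with a learning rate that is cut sharply late in
training. The standard non-convex guarantees show no benefit from such a cut,
since they are optimized by a constant step size.

In this work we prove that a single cut, made at a random time, improves the
worst-case rate. Suppose that the curvature of $f$ lies in $[-\rho,L]$, that
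$f(x_0)-\inf f\le\Delta$, and that the gradient noise has variance at most
$\sigma^2$. Using at most $T$ stochastic gradients, SGD+M then stops at a point
$\hat x$ with
\begin{equation}
\E\n{\nabla f(\hat x)}^2\le
\min\big\{1.276\sqrt L,\;2.77\sqrt\rho\big\}\,\sigma\sqrt{\frac\Delta T}
+O\big(T^{-3/4}\log T\big).\label{eq:headline}
\end{equation}
Every $L$-smooth function qualifies with $\rho=L$, so the first constant needs
no assumption beyond the usual ones.

Our starting point is the work of \citet{defazio}, who analyzes SGD+M in its
primal averaging form, with iterates $x_k,z_k$ and averaging weight $c$.
Assuming $\E\n{\nabla f(x,\xi)}^2\le G^2$, the main Lyapunov inequality of that
paper telescopes to
\[
\frac1T\sum_k\E\Big[\tfrac12\n{\nabla f(x_k)}^2+\tfrac12\n{\nabla f(z_k)}^2\Big]
\le2G\sqrt{\frac{L\Delta}T}+\Big(\frac1c-1\Big)\frac{L\Delta}T .
\]
Here one can always take $\sigma\le G$. Bounds of the same order for SGD+M are
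given by \citet{yan} and \citet{liu20}, and \citet{liu26} extends the theory to
heavy-tailed noise. The smallest leading constant that we know of, for any
method, is that of \citet{gl} for SGD stopped at a random iterate:
\begin{equation}
\E\n{\nabla f(\hat x)}^2\le(\sqrt2+o(1))\,\sigma\sqrt{L\Delta/T}.\label{eq:gl}
\end{equation}
At high accuracy, \eqref{eq:headline} requires at most $82\%$ of the samples
required by \eqref{eq:gl}, and at most $41\%$ of those required by Defazio's
bound.

The order $\sigma\sqrt{L\Delta/T}$ cannot be improved by any algorithm in high
dimension \citep{arjevani}. Applying that result to $\rho$-smooth functions
shows that the leading term of \eqref{eq:headline} has the optimal order for
every $\rho\le L$. For SGD, \citet{ds} prove a lower bound with constant $1/2$,
which also covers adaptive steps and averaged outputs. This leaves a factor
$2\sqrt2$ to \eqref{eq:gl}. We close that gap for the iterates of deterministic
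schedules: the constant is exactly $\sqrt2$.

The Moreau envelope was used as a Lyapunov function for SGD by \citet{dd}, and
for SGD+M by \citet{mj}. Their bounds concern the gradient of the envelope, and
passing to $\n{\nabla f}^2$ at the same point can cost a factor of order
$(L/\rho)^2$. We instead mix a continuum of envelopes, with weights chosen so
that an interpolation inequality integrates exactly. The idea of finishing with
a second run to make the gradient small appears in \citet{nesterov12} and
\citet{az}. The SGD4 method of the latter already has a leading term of order
$\sigma\sqrt{\rho\Delta/T}$, which it obtains by solving nested regularized
subproblems. What is new in that regime is that plain SGD+M suffices, with an
explicit constant. Randomized heavy ball schedules for convex problems are
studied by \citet{hz}.

\section{The averaging form and the problem class}

Write $g_k=\nabla f(x_k,\xi_k)$. SGD+M is the iteration
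$m_{k+1}=\beta m_k+g_k$, $x_{k+1}=x_k-\alpha m_{k+1}$, with $m_0=0$. Following
\citet{defazio}, we work with stochastic primal averaging (SPA):
\[
z_{k+1}=z_k-\eta_kg_k,\qquad x_{k+1}=(1-c_{k+1})x_k+c_{k+1}z_{k+1},
\]
where $\eta_k\ge0$, $c_k\in(0,1]$ and $z_0=x_{-1}=x_0$. In terms of
$D_k=z_k-x_{k-1}$, for all $k\ge0$,
\begin{equation}
x_k-x_{k-1}=c_kD_k,\qquad z_k-x_k=(1-c_k)D_k,\qquad
D_{k+1}=(1-c_k)D_k-\eta_kg_k.\label{eq:D}
\end{equation}
So constant $(\eta,c)$ gives SGD+M with $\alpha=\eta c$ and $\beta=1-c$, and
$c=1$ gives SGD. Resetting $z$ to $x$ is the same as clearing the buffer $m$.

Throughout, $f:\R^d\to\R$ is differentiable, $f_*=\inf f$ satisfies
$f(x_0)-f_*\le\Delta$, and for some $0<\rho\le L$ and all $x,y$,
\begin{equation}
-\frac\rho2\n{y-x}^2\le f(y)-f(x)-\ip{\nabla f(x)}{y-x}\le\frac L2\n{y-x}^2.
\label{eq:class}
\end{equation}
A differentiable function satisfying the right inequality is said to have
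\emph{upper curvature} $L$. With $\E_k$ the expectation given the past, we
assume $\E_kg_k=\nabla f(x_k)$ and $\E_k\n{g_k-\nabla f(x_k)}^2\le\sigma^2$. We
take $\sigma,\Delta>0$. Since $\nabla f$ is Lipschitz, all expectations below
are finite.

\section{Lyapunov analysis}

The bound \eqref{eq:gl} uses $f$ itself as the Lyapunov function of SGD:
\[
\eta\Big(1-\frac{L\eta}2\Big)\n{\nabla f(x_k)}^2
\le f(x_k)-\E_kf(x_{k+1})+\frac L2\eta^2\sigma^2 .
\]
The noise is charged according to the upper curvature of the Lyapunov function,
so it pays to use a flatter one. For $0<s<1/\rho$ define the Moreau envelope and
the \emph{envelope gap} by
\[
f_s(x)=\min_p\Big\{f(p)+\frac1{2s}\n{p-x}^2\Big\},\qquad
W_s(x)=f(x)-f_s(x)\ge0 .
\]
Fix $0<\lambda<1/\rho$. We replace $f-f_*$ with the mixture
\begin{equation}
\Phi(x)=\frac{1-\rho\lambda}\lambda\int_0^\lambda
\frac{1+Ls}{(1-\rho s)^2}\,[f_s(x)-f_*]\,ds,\label{eq:Phi}
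\end{equation}
whose total weight is
\begin{equation}
\mu=\frac{1-\rho\lambda}\lambda\int_0^\lambda\frac{1+Ls}{(1-\rho s)^2}\,ds
=1+\frac L\rho\Big[1+\frac{1-\rho\lambda}{\rho\lambda}\ln(1-\rho\lambda)\Big].
\label{eq:mu}
\end{equation}
The envelopes appear only in the analysis.

\subsection{The Lyapunov step with momentum}

Let $\tau_k=\eta_k(1/c_k-1)$ and
\begin{align}
\Lambda_k={}&\Phi(x_k)+\ip{\nabla\Phi(x_k)}{z_k-x_k}+\frac L2\n{z_k-x_k}^2
\nonumber\\
&+L\tau_k[f(x_{k-1})-f_*]+\frac{L\rho}2c_k\tau_k\n{D_k}^2.\label{eq:Lambda}
\end{align}

\begin{thm}\label{thm:step}
For every deterministic schedule $(\eta_k,c_k)$ we have $\Lambda_k\ge0$,
$\Lambda_0\le(\mu+L\tau_0)\Delta$, and
\begin{align*}
&\eta_k\Big[\frac{1+L\lambda}\lambda W_\lambda(x_k)
+\frac{1-L\eta_k(1+\rho\tau_k)}2\n{\nabla f(x_k)}^2\Big]\\
&\qquad\le\Lambda_k-\E_k\Lambda_{k+1}
+\frac L2\eta_k^2(1+\rho\eta_k)\sigma^2+R_k,
\end{align*}
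where
\[
R_k=L(\tau_{k+1}-\tau_k)[f(x_k)-f_*]
+\frac{L\rho}2(c_{k+1}\tau_{k+1}-c_k\tau_k)\,\E_k\n{D_{k+1}}^2 .
\]
\end{thm}

All proofs are in the appendix. Theorem~\ref{thm:step} departs from the Lyapunov
step of \citet{defazio} in four ways.
\begin{enumerate}
\item The noise is cheaper. After division by $\mu$, the potential $\Phi/\mu$ is
at most $f-f_*$, and $\eta_k^2\sigma^2$ has leading weight $L/(2\mu)$. The
corresponding weight is $L$ in that paper and $L/2$ for SGD.
\item The left side contains the envelope gap, which controls the gradients on a
whole trajectory starting at $x_k$ (Section~\ref{sec:gap}).
\item The potential at $z_k$ is replaced by its quadratic upper model around
$x_k$. The averaging step can only lower this model, so we never compare
gradients at $x_k$ and $z_k$. The two terms on the second line of
\eqref{eq:Lambda} are modeled on Defazio's.
\item We have $R_k\le0$ whenever $\eta_{k+1}\le\eta_k$ and $c_{k+1}\ge c_k$,
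however abrupt the change. This is partly due to normalization, as we weight
step $k$ by $\eta_k$ instead of $1/\eta_k$.
\end{enumerate}

\section{Insight \#1: Small steps turn the envelope gap into gradients}
\label{sec:gap}

Along the gradient flow $y(t)$, the Cauchy--Schwarz inequality gives
$W_\lambda(y(0))\ge\frac12\int_0^\lambda\n{\nabla f(y(t))}^2dt$. Estimates of
this kind are classical in the theory of gradient flows \citep{ags}. The same
inequality holds for SGD+M with small steps, up to a small error.

\begin{thm}\label{thm:cool}
Let $M>2L\lambda/c$ be an integer. Let $y_j$ be the $x$-iterates of SPA started
at $y_0=y$ with constant parameters $(\lambda/M,c)$. Then
\[
\Big(1-\frac{2L\lambda}{cM}\Big)\frac1M\sum_{j=0}^{M-1}\E\n{\nabla f(y_j)}^2
\le\frac2\lambda W_\lambda(y)+\frac{1+\ln M+2L\lambda}M\,\sigma^2 .
\]
\end{thm}

Together, Theorems~\ref{thm:step} and~\ref{thm:cool} bound the gradients along a
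small-step run launched from every $x_k$, on average over $k$. Only one of these
runs has to be carried out.

\section{Insight \#2: Drop the learning rate at a random time}

Choose $\eta>0$, $c\in(0,1]$ and positive integers $N,M$. Put
$\tau=\eta(1/c-1)$, and suppose that
\[
\pi_0=1-L\eta(1+\rho\tau)\ge0,\qquad
\pi_1=(1+L\lambda)\Big(1-\frac{2L\lambda}{cM}\Big)>0 .
\]
Draw $K$ uniformly from $\{0,\dots,N-1\}$. With probability
$\pi_0/(\pi_0+\pi_1)$ set $K'=0$, and otherwise draw $K'$ uniformly from
$\{0,\dots,M-1\}$. These draws are independent of each other and of the gradient
noise. The schedule is:
\begin{description}
\item[(a)] Run SGD+M for $K$ steps with $\beta=1-c$ and $\alpha=c\eta$.
\item[(b)] Clear the momentum buffer, set $\alpha=c\lambda/M$, and run $K'$ more
steps with the same $\beta$. Return the final iterate $\hat x$.
\end{description}
This uses fewer than $N+M$ stochastic gradients. The following is our main
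result.

\begin{thm}\label{thm:main}
The output satisfies
\begin{align}
(\pi_0+\pi_1)\,\E\n{\nabla f(\hat x)}^2\le{}&
\frac{2(\mu+L\tau)\Delta}{\eta N}+L\eta(1+\rho\eta)\sigma^2\nonumber\\
&+\frac{(1+L\lambda)(1+\ln M+2L\lambda)}M\,\sigma^2.\label{eq:main}
\end{align}
In particular, take $\lambda=3/(4\rho)$, $M=\lceil T^{3/4}\rceil$, $N=T-M$ and
$\eta=\sqrt{2\mu\Delta/(L\sigma^2N)}$. Then, as $T\to\infty$,
\[
\E\n{\nabla f(\hat x)}^2\le\kappa(L/\rho)\,\sigma\sqrt{\frac{L\Delta}T}
+O\big(T^{-3/4}\log T\big),\qquad
\kappa(r)=\frac{\sqrt{2+2(1-\frac13\ln4)\,r}}{1+3r/8}.
\]
The hidden constant depends only on $L,\rho,\Delta,\sigma,c$. For all $r\ge1$ we
have $\kappa(r)<1.276$ and $\kappa(r)\sqrt r<2.77$, so \eqref{eq:headline}
holds.
\end{thm}

To see where the gain comes from, divide Theorem~\ref{thm:step} by $\mu$ and
apply Theorem~\ref{thm:cool}. For small steps, the squared gradients then have
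total weight $(1+L\lambda/2)/\mu$, and the noise has weight $L/(2\mu)$. Since
$\mu=1+L\lambda/2+O(\lambda^2)$, raising $\lambda$ from zero reduces the noise at
first order and the descent only at second order.

The momentum may also grow with $T$. By \eqref{eq:main}, the leading term is
unchanged as long as $(1-\beta)\sqrt T\to\infty$.

\section{Insight \#3: Deterministic schedules are slower}

Let $\epsilon_T>0$ solve $\epsilon_T^2+T\epsilon_T^4/\sigma^2=2L\Delta$, so that
\[
\epsilon_T^2\ge\sqrt2\,\sigma\sqrt{\frac{L\Delta}T}-\frac{\sigma^2}{2T}.
\]

\begin{thm}\label{thm:lower}
Fix $T$ and a deterministic schedule $(\eta_k,c_k)$. In each case below there is
a problem satisfying our assumptions, with additive i.i.d.\ noise, on which
$\mathcal G=\min_{0\le k\le T}\E\n{\nabla f(x_k)}^2$ obeys the stated bound. Here
$C$ is an absolute constant.
\begin{description}
\item[(a)] If $\rho=L$, $c_k\equiv1$ and $T\ge2L\Delta/\sigma^2$, then
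$\mathcal G\ge\epsilon_T^2$. The steps $\eta_k\ge0$ are arbitrary.
\item[(b)] If $\rho=L$ and $L\eta_k\le\delta c_{k+1}$ for some $\delta>0$ and
all $k$, then $\mathcal G\ge(1-C\sqrt\delta)\,\epsilon_T^2$.
\item[(c)] If $\rho\le L/2$ and $L\eta_k\le c_{k+1}$ for all $k$, then
\[
\mathcal G\ge\frac1C\min\Big\{\rho\Delta,\;
\sigma\sqrt{\frac{\rho\Delta\ln(L/\rho)}T}\Big\}.
\]
\end{description}
\end{thm}

Part (a) and \eqref{eq:gl} identify $\sqrt2$ as the exact constant of
deterministic SGD schedules. Part (b) extends the barrier to every schedule with
momentum bounded away from one and step sizes that vanish uniformly as
$T\to\infty$. Theorem~\ref{thm:main} therefore improves on the actual worst-case
performance of these methods. By part (c), the ratio is unbounded as $L/\rho$
grows.

Choosing the best iterate in hindsight does not avoid these bounds. In each
construction the noisy coordinates are quadratic. Replace them by $m$
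independent copies, with starting point and noise scaled by $m^{-1/2}$. The gap
and the variance are unchanged, and by the law of large numbers
$\E\min_k\n{\nabla f(x_k)}^2\to\mathcal G$ as $m\to\infty$.

\section*{Conclusion}

A mixture of Moreau envelopes gives a Lyapunov step for SGD+M with a smaller
noise term than the classical one for SGD. One randomly timed learning rate drop
converts it into a rate that no deterministic SGD schedule attains. The gain is
due to the schedule, and it is the same with or without momentum. We do not
claim that $1.276$ is optimal, and our lower bounds leave open deterministic
momentum schedules for which $L\eta_k/c_{k+1}$ is not small. The comparisons
concern the leading term for large $T$, with the problem constants known.

\appendix

\section{Lemmas on the envelopes}

\begin{lem}[{\citealp[Theorem 2.1.5]{nesterov04}}]
If $\psi$ is convex with upper curvature $\ell$, then for all $x,p$,
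\[
\psi(p)\ge\psi(x)+\ip{\nabla\psi(x)}{p-x}
+\frac1{2\ell}\n{\nabla\psi(p)-\nabla\psi(x)}^2 .
\]
\end{lem}

Taking $\psi=f+\frac\rho2\n\cdot^2$ and $\ell=L+\rho$ gives
\begin{equation}
f(p)\ge f(x)+\ip{\nabla f(x)}{p-x}-\frac\rho2\n{p-x}^2
+\frac{\n{\nabla f(p)-\nabla f(x)+\rho(p-x)}^2}{2(L+\rho)}.\label{eq:interp}
\end{equation}
For $\rho=L$ this is the non-convex interpolation inequality of \citet{thg}.

\begin{lem}\label{lem:Phi}
The function $\Phi$ in \eqref{eq:Phi} has upper curvature $L$, satisfies
$0\le\Phi\le\mu(f-f_*)$, and obeys
\[
\ip{\nabla\Phi(x)}{\nabla f(x)}\ge
\frac{1+L\lambda}\lambda W_\lambda(x)+\frac12\n{\nabla f(x)}^2 .
\]
\end{lem}

\begin{proof}
The bounds on $\Phi$ follow from $f_*\le f_s\le f$. Write $g=\nabla f(x)$. For
$0<s<1/\rho$ the problem defining $f_s(x)$ is strongly convex, so its minimizer
$p_s$ is unique and continuous in $(s,x)$. Let $q_s=(x-p_s)/s=\nabla f(p_s)$. By
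the envelope theorem,
\[
\nabla f_s(x)=q_s,\qquad\partial_sW_s(x)=\tfrac12\n{q_s}^2 .
\]
Convexity of $f+\frac\rho2\n\cdot^2$ gives
$\ip{g-q_s}{sq_s}\ge-\rho s^2\n{q_s}^2$, so $\n{q_s}\le\n g/(1-\rho s)$. Hence
$W_s(x)\to0$ as $s\to0$, and \eqref{eq:Phi} can be differentiated under the
integral.

For any $v$, use the trial point $p_s+tv$ with $t=1/(1+Ls)$ to get
\[
f_s(x+v)-f_s(x)-\ip{q_s}v\le\Big[\frac{Lt^2}2+\frac{(1-t)^2}{2s}\Big]\n v^2
=\frac L{2(1+Ls)}\n v^2 .
\]
Since $\int_0^\lambda(1-\rho s)^{-2}ds=\lambda/(1-\rho\lambda)$, it follows that
$\Phi$ has upper curvature $L$.

Now apply \eqref{eq:interp} at $p=p_s$. As
$f(x)-f(p_s)=W_s+\frac s2\n{q_s}^2$, we obtain
\[
s\ip g{q_s}\ge W_s+\frac{s(1-\rho s)}2\n{q_s}^2
+\frac{\n{g-(1-\rho s)q_s}^2}{2(L+\rho)} .
\]
Multiply by $L+\rho$, expand the square, and use $(L+\rho)s+1-\rho s=1+Ls$:
\[
(1+Ls)\ip g{q_s}\ge(L+\rho)W_s+(1-\rho s)(1+Ls)\,\partial_sW_s+\tfrac12\n g^2 .
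\]
After division by $(1-\rho s)^2$, the right side is an exact derivative:
\[
\frac{1+Ls}{(1-\rho s)^2}\ip g{q_s}\ge
\partial_s\Big[\frac{(1+Ls)W_s+\frac s2\n g^2}{1-\rho s}\Big].
\]
Integrate over $(0,\lambda]$ and multiply by $(1-\rho\lambda)/\lambda$.
\end{proof}

\section{Assembling the Lyapunov step}

\begin{lem}\label{lem:step}
Let $\Psi$ have upper curvature $L$, and define $\Lambda_k$ by \eqref{eq:Lambda}
with $\Psi$ in place of $\Phi$. Then
$\Lambda_k\ge\Psi(z_k)+L\tau_k[f(x_{k-1})-f_*]$, with equality at $k=0$, and
\begin{align*}
\eta_k\ip{\nabla\Psi(x_k)}{\nabla f(x_k)}\le{}&\Lambda_k-\E_k\Lambda_{k+1}+R_k\\
&+\frac L2\eta_k^2\Big[(1+\rho\tau_k)\n{\nabla f(x_k)}^2
+(1+\rho\eta_k)\sigma^2\Big].
\end{align*}
\end{lem}

\begin{proof}
Let $U(x,z)=\Psi(x)+\ip{\nabla\Psi(x)}{z-x}+\frac L2\n{z-x}^2$. The first claim
follows from $U(x,z)\ge\Psi(z)$, $z_0=x_0$ and $D_0=0$.

\emph{The averaging step.} The function $\chi=\frac L2\n\cdot^2-\Psi$ is convex.
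Fix $x,z$ and put $h(t)=\chi(x+t(z-x))$. Then
\[
U(x+t(z-x),z)=\tfrac L2\n z^2-h(t)-(1-t)h'(t).
\]
For $t\in[0,1]$, convexity gives $h(t)+(1-t)h'(t)\ge h(0)+h'(0)$. Therefore
$U(x_{k+1},z_{k+1})\le U(x_k,z_{k+1})$.

\emph{The gradient step.} Write $g=\nabla f(x_k)$. Expanding the quadratic
$U(x_k,\cdot)$ and using $\eta_k(z_k-x_k)=\tau_k(x_k-x_{k-1})$ gives
\begin{align*}
\E_kU(x_{k+1},z_{k+1})\le{}&U(x_k,z_k)-\eta_k\ip{\nabla\Psi(x_k)}g\\
&+L\tau_k\ip g{x_{k-1}-x_k}+\tfrac L2\eta_k^2(\n g^2+\sigma^2).
\end{align*}
By \eqref{eq:class}, \eqref{eq:D} and convexity of the squared norm,
\begin{align*}
\ip g{x_{k-1}-x_k}&\le f(x_{k-1})-f(x_k)+\tfrac\rho2c_k^2\n{D_k}^2,\\
\E_k\n{D_{k+1}}^2&\le(1-c_k)\n{D_k}^2+\frac{\eta_k^2}{c_k}\n g^2+\eta_k^2\sigma^2 .
\end{align*}
Add these two inequalities to the previous one, with weights $L\tau_k$ and
$\frac{L\rho}2c_k\tau_k$. The total coefficient of $\n{D_k}^2$ is
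$\frac{L\rho}2c_k\tau_k$, so
\[
\E_k\Lambda_{k+1}-R_k\le\Lambda_k-\eta_k\ip{\nabla\Psi(x_k)}g
+\tfrac L2\eta_k^2\big[(1+\rho\tau_k)\n g^2+(1+\rho c_k\tau_k)\sigma^2\big].
\]
Finally, $c_k\tau_k\le\eta_k$.
\end{proof}

Theorem~\ref{thm:step} follows by taking $\Psi=\Phi$ and applying
Lemma~\ref{lem:Phi}.

\section{Telescoping the two stages}

\begin{proof}[Proof of Theorem~\ref{thm:cool}]
Let $\eta'=\lambda/M$, $\tau'=\eta'(1/c-1)$ and
$A=\frac1M\sum_{j<M}\E\n{\nabla f(y_j)}^2$. Note that
$L\eta'+L\tau'=L\lambda/(cM)<1$. With $S_j=\sum_{i<j}g_i$ we have
$z_j-y=-\eta'S_j$. For $j\ge1$,
\[
\frac{\E\n{S_{j+1}}^2}{j+1}\le\frac{\E\n{S_j+\nabla f(y_j)}^2+\sigma^2}{j+1}
\le\frac{\E\n{S_j}^2}j+\E\n{\nabla f(y_j)}^2+\frac{\sigma^2}{j+1},
\]
and $\E\n{S_1}^2\le\n{\nabla f(y)}^2+\sigma^2$. Summing, for all $j\le M$,
\[
\frac1{2\lambda}\E\n{z_j-y}^2\le B:=\frac\lambda2\Big(A+\frac{1+\ln M}M\sigma^2\Big).
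\]
The same bound holds for $y_j$, which is a fixed convex combination of
$z_0,\dots,z_j$. By the definition of the envelope,
$f(y)-f(v)\le W_\lambda(y)+\n{v-y}^2/(2\lambda)$ for every $v$. Thus
$f(y)-\E f(z_M)$ and $f(y)-\E f(y_{M-1})$ are both at most $W_\lambda(y)+B$.

Sum Lemma~\ref{lem:step} with $\Psi=f-f_*$ over $M$ steps. The remainders vanish
and $\rho\eta',\rho\tau'\le1$, so
\[
\lambda A\le(1+L\tau')\big(W_\lambda(y)+B\big)+L\eta'\lambda(A+\sigma^2).
\]
Dividing by $\lambda(1+L\tau')/2$ and substituting $B$ gives
\[
\Big[\frac{2(1-L\eta')}{1+L\tau'}-1\Big]A\le\frac2\lambda W_\lambda(y)
+\Big(\frac{1+\ln M}M+2L\eta'\Big)\sigma^2 .
\]
The bracket on the left is at least $1-2L\eta'-2L\tau'=1-2L\lambda/(cM)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $x_0,\dots,x_N$ be the run of stage (a), continued for $N$ steps. Sum
Theorem~\ref{thm:step} over $k<N$ and divide by $\eta N/2$. Since $K$ is uniform
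and independent of this run,
\[
(1+L\lambda)\frac2\lambda\E W_\lambda(x_K)+\pi_0\E\n{\nabla f(x_K)}^2
\le\frac{2(\mu+L\tau)\Delta}{\eta N}+L\eta(1+\rho\eta)\sigma^2 .
\]
Let $y_j$ be the iterates of stage (b), with $y_0=x_K$. By the law of $K'$,
\[
(\pi_0+\pi_1)\E\n{\nabla f(\hat x)}^2
=\pi_0\E\n{\nabla f(x_K)}^2+\frac{\pi_1}M\sum_{j<M}\E\n{\nabla f(y_j)}^2 .
\]
Apply Theorem~\ref{thm:cool} conditionally on stage (a), multiply by
$1+L\lambda$, and combine with the last two displays. This proves
\eqref{eq:main}.

With the stated parameters, $\pi_0,\pi_1>0$ for large $T$. Moreover
$\pi_0+\pi_1=2+L\lambda-O(T^{-1/2})$ and $N^{-1/2}=T^{-1/2}+O(T^{-3/4})$. The
right side of \eqref{eq:main} is
$2\sigma\sqrt{2\mu L\Delta/N}+O(T^{-3/4}\log T)$, so the leading constant is
$\sqrt{2\mu}/(1+L\lambda/2)$.

Put $r=L/\rho$ and $\theta=1-\frac13\ln4=0.5379\ldots$. Then $L\lambda=3r/4$, and
$\mu=1+\theta r$ by \eqref{eq:mu}, which gives $\kappa(r)$. Since $\theta<3/4$,
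$\kappa$ is decreasing, and $\kappa(1)=1.2754\ldots$. Since $\theta>3/16$, we
have $r+\theta r^2\le\theta(r+8/3)^2$. Hence
$\kappa(r)\sqrt r\le\frac83\sqrt{2\theta}<2.77$.
\end{proof}

\section{The lower bound for SGD}

All our hard problems add a noisy quadratic to a noise-free decreasing function
of one further coordinate. The quadratic keeps the gradient large after large
steps, and the other function does so at the remaining times. Noisy quadratics
are also used for lower bounds by \citet{ds}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Rescale $x$ and $f$ so that $L=\epsilon_T=1$. Then
$\Delta=\frac12+\frac T{2\sigma^2}$, and the assumption on $T$ gives
$\sigma\ge1$. We take $f(t,y)=\phi(t)+y^2/2$, start at $(0,1/\sqrt2)$, and add
symmetric noise $\pm\sigma$ to the $y$-derivative. Then $v_k=\E y_k^2$ satisfies
\[
v_0=\tfrac12,\qquad v_{k+1}=(1-\eta_k)^2v_k+\sigma^2\eta_k^2>0 .
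\]
Define $\gamma_0=1/\sqrt2$ and
\[
\gamma_{k+1}=\max\big\{(1-\eta_k)\gamma_k,\;(4v_{k+1})^{-1/2},\;
(2\sigma^2)^{-1/2}\big\}.
\]
For all $k$ we have $v_k\ge1/(4\gamma_k^2)$ and $\sigma^2\ge1/(2\gamma_k^2)$. So
$v_k+\gamma_k^2\ge1$, and
\[
4\gamma_k^2v_{k+1}\ge1-2\eta_k+3\eta_k^2\ge(1+\eta_k)^{-2}.
\]
It follows that $|\gamma_{k+1}-\gamma_k|\le\eta_k\gamma_k$.

Let $t_0=0$ and $t_{k+1}=t_k+\eta_k\gamma_k$. The $1$-Lipschitz function
$p(t)=\max_{k\le T}(\gamma_k-|t-t_k|)_+$ then has $p(t_k)=\gamma_k$. Set
$\phi(t)=\int_t^\infty p$. The function $f$ is non-negative and $1$-smooth, the
first coordinate of SGD is $t_k$, and $\E\n{\nabla f(x_k)}^2=v_k+\gamma_k^2\ge1$.

It remains to show $f(x_0)\le\Delta$. On $[t_k,t_{k+1}]$ only the two adjacent
tents matter, and their sloping lines cross at height
$\nu_k=\frac12(\gamma_{k+1}+(1-\eta_k)\gamma_k)$. The integral of $p$ over this
interval is $\frac12(\gamma_k^2+\gamma_{k+1}^2)-(\nu_k)_+^2$, and its integral
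beyond $t_T$ is $\gamma_T^2/2$. Hence
\[
f(x_0)=\frac12+\sum_{k<T}\big[\gamma_{k+1}^2-(\nu_k)_+^2\big].
\]
We show that each summand is at most $1/(2\sigma^2)$. This is clear if the first
or third entry attains the maximum defining $\gamma_{k+1}$. Otherwise
$\gamma_{k+1}^2=1/(4v_{k+1})>1/(2\sigma^2)$, which forces $\eta:=\eta_k<1$. Put
$a=(1-\eta)\gamma_k$ and $b=\gamma_{k+1}$. By Cauchy--Schwarz,
\[
1=\big[(1-\eta)^2+\eta(2-\eta)\big]^2\le
v_{k+1}\Big[\frac{(1-\eta)^2}{v_k}+\frac{(2-\eta)^2}{\sigma^2}\Big],
\]
so $b^2-a^2\le(1-\eta/2)^2/\sigma^2$. Also $a\le b\le(1+\eta)\gamma_k$ gives
$0\le b-a\le\eta(a+b)$. Therefore
\[
b^2-\nu_k^2=\frac{b^2-a^2}2+\frac{(b-a)^2}4
\le\frac{(1+\eta/2)(1-\eta/2)^2}{2\sigma^2}\le\frac1{2\sigma^2}.\qedhere
\]
\end{proof}

\section{The lower bounds with momentum}

Rescale so that $L=1$, and assume $\eta_k\le\delta c_{k+1}$. In this section all
hidden constants are absolute. Let $s_k=\sum_{j<k}\eta_j$, and put
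$\eta(s)=\eta_j$ for $s\in[s_j,s_{j+1})$, so that
\begin{equation}
\int_0^{s_T}\frac{ds}{\eta(s)}\le T.\label{eq:budget}
\end{equation}
In the next two lemmas, $b>0$ is such that $\omega=b\delta\le1/8$. Note that
$b\eta_k\le\omega c_{k+1}$.

\begin{lem}\label{lem:quad}
Run SPA on $ay^2/2$, where $a=(1-3\omega)b$, with additive i.i.d.\ centered noise
of variance $\sigma^2$. Its $x$-iterates $y_k$ satisfy
\[
\E y_k^2\ge y_0^2e^{-2bs_k}
+\sigma^2\int_0^{s_k}\eta(s_k-u)\,e^{-2bu}\big(1-e^{-u/\delta}\big)^2du .
\]
\end{lem}

\begin{proof}
Consider a noise-free step from a state with $0\le y_l\le(1+2\omega)z_l$, and
write $c=c_{l+1}$. Since $a(1+2\omega)\le(1-\omega)b$ and $b\eta_l\le\omega$,
\[
z_l\ge z_{l+1}\ge\big(1-(1-\omega)b\eta_l\big)z_l\ge e^{-b\eta_l}z_l .
\]
Using $(1-c)e^{\omega c}\le1-(1-\omega)c$, we get
\[
0\le y_{l+1}\le\big[(1+2\omega)(1-c)e^{\omega c}+c\big]z_{l+1}
\le(1+2\omega)z_{l+1},
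\]
so these inequalities persist. As $z$ is non-increasing and $y$ averages it, the
noise-free run from $y_0=z_0=1$ has $y_k\ge z_k\ge e^{-bs_k}$. Likewise the run
from $z_{j+1}=1$, $y_{j+1}=c_{j+1}$ has
\[
y_k\ge z_k\Big(1-\prod_{l=j+1}^k(1-c_l)\Big)
\ge\psi_{kj}:=e^{-b(s_k-s_{j+1})}\big(1-e^{-(s_k-s_j)/\delta}\big).
\]
By linearity and independence, the noisy run has
$\E y_k^2\ge y_0^2e^{-2bs_k}+\sigma^2\sum_{j<k}\eta_j^2\psi_{kj}^2$. The $j$th
term of the sum is at least the part of the stated integral over
$s_k-s_{j+1}<u\le s_k-s_j$.
\end{proof}

\begin{lem}\label{lem:ramp}
Let $\Gamma:[0,s_T]\to(0,\infty)$ have $b$-Lipschitz logarithm, and put
$\ell=(1+4\omega)b$. There is an $\ell$-smooth $\phi:\R\to[0,\infty)$ on which
the $x$-iterates $t_k$ of noise-free SPA started at $0$ satisfy
$|\phi'(t_k)|\ge(1-2\omega)\Gamma(s_k)$ for $k\le T$, and
\[
\phi(0)\le(1+O(\omega))\Big[\int_0^{s_T}\Gamma(s)^2ds+\frac{\Gamma(s_T)^2}{2b}\Big].
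\]
\end{lem}

\begin{proof}
Write $\Gamma_k=\Gamma(s_k)$, and $c=c_{k+1}$ at step $k$. Starting from
$\gamma_0=\Gamma_0$ and $t_0=\zeta_0=0$, define
\[
\gamma_{k+1}=(1-c)\gamma_k+c\Gamma_{k+1},\qquad
\zeta_{k+1}=\zeta_k+\eta_k\gamma_k,\qquad
t_{k+1}=(1-c)t_k+c\zeta_{k+1}.
\]
The ratio $\Gamma_{k+1}/\Gamma_k$ and its inverse are within
$(1+\omega)b\eta_k\le\frac98\omega c$ of one. By induction
$|\gamma_k/\Gamma_k-1|\le2\omega$, because
\[
\Big|\frac{\gamma_{k+1}}{\Gamma_{k+1}}-1\Big|
=(1-c)\Big|\frac{\gamma_k}{\Gamma_{k+1}}-1\Big|
\le(1-c)\Big(2\omega+\frac54\cdot\frac98\,\omega c\Big)\le2\omega .
\]
Since $(1+\omega)/(1-2\omega)\le1+4\omega$, we get
$|\Gamma_{k+1}-\Gamma_k|\le\ell\eta_k\gamma_k$. So both sequences
$\ell\zeta_k\pm\Gamma_k$ are non-decreasing. Their running averages
$\ell t_k\pm\gamma_k$ are then non-decreasing too, that is,
$|\gamma_{k+1}-\gamma_k|\le\ell(t_{k+1}-t_k)$.

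Let $p$ interpolate the points $(t_k,\gamma_k)$ linearly. Extend it as a constant
to the left of $0$, and to the right of $t_T$ let it fall with slope $-\ell$ and
then stay at zero. The function $\phi(t)=\int_t^\infty p$ is $\ell$-smooth, and
SPA on $\phi$ generates $(t_k,\zeta_k)$, with $|\phi'(t_k)|=\gamma_k$. Also
\[
\phi(0)\le(1+O(\omega))\Big[\sum_{k<T}\Gamma_k(t_{k+1}-t_k)+\frac{\Gamma_T^2}{2b}\Big].
\]
The lag $u_k=\zeta_k-t_k$ lies in $[0,2\delta\Gamma_k]$, since inductively
\[
u_{k+1}=(1-c)(u_k+\eta_k\gamma_k)\le2\delta\Gamma_k(1-c)(1+\tfrac58c)
\le2\delta\Gamma_ke^{-3c/8}\le2\delta\Gamma_{k+1}.
\]
Summing by parts, with $t_{k+1}-t_k=\eta_k\gamma_k+u_k-u_{k+1}$, gives
\[
\sum_{k<T}\Gamma_k(t_{k+1}-t_k)\le
\sum_{k<T}\big[\eta_k\gamma_k\Gamma_k+u_{k+1}(\Gamma_{k+1}-\Gamma_k)\big]
\le(1+O(\omega))\sum_{k<T}\eta_k\Gamma_k^2 .
\]
The last sum is at most $e^{2\omega}\int_0^{s_T}\Gamma^2$.
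\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
We may assume $\delta\le1/8$. Take $b=1-4\delta$, so that $a,\ell\le1$. Fix
$\epsilon>0$, extend $\eta(s)=\epsilon^2/\sigma^2$ to $s<0$, and for $s\le s_T$
define
\begin{gather*}
V(s)=\sigma^2\int_0^\infty\eta(s-u)e^{-2bu}du,\qquad
Q(s)=\frac{b^2\epsilon^4}{\sigma^2}\int_0^\infty\frac{e^{-2bu}}{\eta(s-u)}du,\\
P(s)=\sup_{u\ge0}\frac{\epsilon^4e^{-2bu}}{4V(s-u)} .
\end{gather*}
Cauchy--Schwarz gives $VQ\ge\epsilon^4/4$, and both $e^{2bs}V(s)$ and
$e^{2bs}Q(s)$ are non-decreasing. Hence $\epsilon^4/(4V)\le P\le Q$, and in
particular $V+P\ge\epsilon^2$. The function $e^{2bs}P(s)$ is non-decreasing by
construction, while $e^{-2bs}P(s)$ is a supremum of non-increasing functions. So
$\Gamma(s)=P(s-\sqrt\delta)^{1/2}$ has $b$-Lipschitz logarithm.

Let $f(t,y)=\phi(t)+ay^2/2$ with $\phi$ from Lemma~\ref{lem:ramp}. Put all the
noise on $y$, and start at $t_0=0$ and $y_0^2=V(0)=\epsilon^2/(2b)$. The initial
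term in Lemma~\ref{lem:quad} equals
$\sigma^2\int_{s_k}^\infty\eta(s_k-u)e^{-2bu}du$. Keeping only
$u\ge\sqrt\delta$ therefore gives
$\E y_k^2\ge(1-O(\sqrt\delta))V(s_k-\sqrt\delta)$, and
\[
\E\n{\nabla f(x_k)}^2\ge(1-O(\sqrt\delta))\,\epsilon^2\qquad(0\le k\le T).
\]
Integrating $Q'=-2bQ+b^2\epsilon^4/(\sigma^2\eta)$, with
$Q(-\sqrt\delta)=b\epsilon^2/2$, and using \eqref{eq:budget} yields
\[
\int_{-\sqrt\delta}^{s_T-\sqrt\delta}Q+\frac{Q(s_T-\sqrt\delta)}{2b}
\le\frac{\epsilon^2}4+\frac{\sqrt\delta\,\epsilon^2}2+\frac{T\epsilon^4}{2\sigma^2}.
\]
As $P\le Q$ and $ay_0^2/2\le\epsilon^2/4$, we conclude that
$f(x_0)\le\frac12(1+C'\sqrt\delta)(\epsilon^2+T\epsilon^4/\sigma^2)$ for an
absolute constant $C'$. This is at most $\Delta$ when
$\epsilon^2=\epsilon_T^2/(1+C'\sqrt\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Here $\delta=1$. Let $J=\lfloor\log_2(1/\rho)\rfloor\ge1$ and $S=2^J\le1/\rho$.
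Use $J$ quadratic coordinates from Lemma~\ref{lem:quad}, with $b_i=2^{-i-2}$ for
$i=1,\dots,J$. Each starts at zero and has noise variance $\sigma^2/J$. Let $v_k$
be their total contribution to $\E\n{\nabla f(x_k)}^2$.

Suppose $s_k\ge S$, and let $n_i=\int_{2^{i-1}}^{2^i}du/\eta(s_k-u)$. On this
range of $u$ we have $e^{-2b_iu}(1-e^{-u})^2\ge1/5$, and Cauchy--Schwarz gives
$\int_{2^{i-1}}^{2^i}\eta(s_k-u)du\ge4^{i-1}/n_i$. The $i$th curvature is at least
$b_i/2$, so
\[
v_k\ge\frac{\sigma^2}{1280J}\sum_{i=1}^J\frac1{n_i}
\ge\frac{J\sigma^2}{1280}\Big(\int_{s_k-S}^{s_k}\frac{ds}{\eta(s)}\Big)^{-1}.
\]
Fix $\epsilon>0$ and split $[0,\infty)$ into cells $[mS,(m+1)S)$. Mark the first
cell, and every cell that contains some $s_k$ with $v_k<\epsilon^2$. Each marked
cell other than the first, together with its predecessor, contributes at least
$J\sigma^2/(1280\epsilon^2)$ to the integral in \eqref{eq:budget}. So at most
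$1+2560\,T\epsilon^2/(J\sigma^2)$ cells are marked.

Add one noise-free coordinate from Lemma~\ref{lem:ramp}, with $b=\rho/4$ and
$\Gamma(s)=2\epsilon e^{-b\operatorname{dist}(s,\mathcal M)}$, where $\mathcal M$
is the union of the marked cells. Its function $\phi$ is $\rho$-smooth, so the
sum $f$ satisfies \eqref{eq:class}. At each $k\le T$, either $v_k\ge\epsilon^2$
or $|\phi'(t_k)|\ge\epsilon$. Thus $\mathcal G\ge\epsilon^2$.

Each marked cell adds at most $4\epsilon^2(S+1/b)\le20\epsilon^2/\rho$ to
$\int\Gamma^2$, and $\Gamma(s_T)^2/(2b)\le8\epsilon^2/\rho$. Therefore
\[
f(x_0)-f_*\le\phi(0)=O\Big(\frac{\epsilon^2}\rho+\frac{T\epsilon^4}{\rho J\sigma^2}\Big).
\]
This is at most $\Delta$ when $\epsilon^2$ is a small enough absolute multiple of
$\min\{\rho\Delta,\sigma\sqrt{J\rho\Delta/T}\}$. Since
$J\ge\frac12\log_2(1/\rho)$, the claim follows.
\end{proof}

\end{document}
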